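# A Short Proof of the Exceptional Family Alternative for Complementarity Problems in $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K\subset\mathbf R^n$ be a closed convex cone and $f:\mathbf K\to\mathbf R^n$ a continuous function. A theorem of Kalashnikov, reproved by Isac and Carbone, says that the associated complementarity problem is solvable or $f$ has a regular exceptional family of elements. We prove it in a few lines by applying Brouwer's fixed point theorem to one explicit map. No degree, homotopy, Leray–Schauder alternative or multiplier rule is used. We also show that the theorem implies Brouwer's, and we include a proof of the latter by calculus.

**Key words:** Complementarity problem, Exceptional family of elements, Brouwer's fixed point theorem

## 1. Introduction

Exceptional families go back to Smith [19] and to Isac, Bulavski and Kalashnikov [9]. They are useful because a complementarity problem with a continuous function and no such family must be solvable. The version for regular families on a cone in $\mathbf R^n$ is due to Kalashnikov [11], and it is the main result (Theorem 1) of Isac and Carbone [10].

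We know three ways to obtain results of this kind.

The first uses the topological degree [9–11]. The proof in [10] joins the map $\Phi(x)=x-P_{\mathbf K}(x-f(x))$ to the identity by a homotopy. It treats the parameter values $t=0$, $t=1$ and $0<t<1$ separately, and then converts $t$ into a multiplier.

The second applies the Leray–Schauder alternative to $x\mapsto P_{\mathbf K}(x-f(x))$; see Isac [7, 8]. This is the shortest route known to us and the closest to ours. However, the quoted alternative already contains the dichotomy to be proved. Its usual derivation from a fixed point theorem needs a radial retraction or a cut-off function, followed by a separation of cases.

The third solves a variational inequality on a truncation of $\mathbf K$ by the Hartman–Stampacchia theorem [5]. It then needs a multiplier rule for the added constraint, and a distinction between zero and nonzero multipliers. For this circle of ideas see [1, 3, 19], and for related families on unbounded convex sets see [17, Section 8.6].

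The proof below has none of these intermediate steps. Adding the same vector $d(x)=-\Phi(x)$ to both $x$ and $f(x)$ always gives a complementary pair. Hence a zero of $d$ is a solution, and a point where $d(x)$ is a positive multiple of $x\ne0$ is an exceptional element. If $d$ has no zero, Brouwer's theorem applied to $r\,d/\|d\|$ gives such a point of norm $r$, together with its multiplier.

The ingredients are classical. The map $\Phi$ is the one used in [10] and goes back to Eaves [3], and the complementary pair is Moreau's decomposition [16]. Normalizing a nonvanishing field before applying Brouwer's theorem is the device behind the standard lemma on zeros of vector fields in the Galerkin method ([14, Chapter 1], [4, Section 9.1]). Our contribution is to combine them into a direct proof, which we have not found in the literature. We claim no new existence theorem.

The proof is in Section 3. Section 4 shows that the theorem is as strong as Brouwer's, so the topological input cannot be weakened. Section 5 proves that input, and readers who accept Brouwer's theorem may skip it.

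## 2. Preliminaries

Throughout, $\mathbf K\subset\mathbf R^n$ is a nonempty closed convex cone, not necessarily pointed. We write
$$\mathbf K^*=\{u\in\mathbf R^n \mid \langle u,y\rangle\ge0\text{ for all }y\in\mathbf K\},\qquad \bar B_r=\{x\in\mathbf R^n \mid \|x\|\le r\}.$$
For $f:\mathbf K\to\mathbf R^n$, the complementarity problem is
$$NCP(f,\mathbf K):\quad\text{find }x\in\mathbf K\text{ with }f(x)\in\mathbf K^*\text{ and }\langle x,f(x)\rangle=0.$$

DEFINITION 1 ([10, 11]). A point $x\in\mathbf K$ is an *exceptional element* for $f$ if, for some $\mu>0$,
$$f(x)+\mu x\in\mathbf K^*\quad\text{and}\quad\langle x,f(x)+\mu x\rangle=0 .$$
A *regular exceptional family* is a family $\{x^r\}_{r>0}$ of exceptional elements with $\|x^r\|=r$ for every $r$.

Let $P_{\mathbf K}(z)$ be the point of $\mathbf K$ nearest to $z$. We use two standard facts: $P_{\mathbf K}$ is continuous, and $p=P_{\mathbf K}(z)$ satisfies
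$$p\in\mathbf K,\qquad p-z\in\mathbf K^*,\qquad\langle p,p-z\rangle=0.\tag{1}$$
To obtain (1), compare $p$ with the points $p+ty$ and $(1\pm t)p$ of $\mathbf K$, where $y\in\mathbf K$ and $t\downarrow0$. If also $q=P_{\mathbf K}(w)$, then (1) gives $\langle(p-z)-(q-w),p-q\rangle\le0$. Thus $\|p-q\|\le\|z-w\|$, which proves continuity.

The only other tool is the following.

THEOREM (Brouwer [2]). *Every continuous map of a closed ball of $\mathbf R^n$ into itself has a fixed point.*

## 3. Main results

THEOREM 1. *Let $\mathbf K\subset\mathbf R^n$ be a nonempty closed convex cone and let $f:\mathbf K\to\mathbf R^n$ be continuous. For each $r>0$, the problem $NCP(f,\mathbf K)$ has a solution in $\bar B_r$, or $f$ has an exceptional element of norm $r$.*

*In particular, $NCP(f,\mathbf K)$ has a solution or $f$ has a regular exceptional family.*

*Proof.* Extend $f$ to $\mathbf R^n$ by $f\circ P_{\mathbf K}$, and put $d(x)=P_{\mathbf K}(x-f(x))-x$. The map $d$ is continuous, and (1) with $z=x-f(x)$ reads
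$$x+d(x)\in\mathbf K,\qquad f(x)+d(x)\in\mathbf K^*,\qquad\langle x+d(x),\,f(x)+d(x)\rangle=0.\tag{2}$$
So every zero of $d$ solves $NCP(f,\mathbf K)$. If $d$ has no zero in $\bar B_r$, Brouwer's theorem gives a point $x\in\bar B_r$ with
$$x=r\,\frac{d(x)}{\|d(x)\|}.$$
Then $\|x\|=r$ and $d(x)=\mu x$ with $\mu=\|d(x)\|/r>0$. Substitute this in (2) and cancel the factor $1+\mu$ in the first and third relations. The result says that $x$ is an exceptional element. □

REMARK. The last assertion of Theorem 1 is [10, Theorem 1], including the case, noted there, of a function defined only on $\mathbf K$. The statement for a single radius is implicit in the proof given in [10]. The two alternatives can hold together, as $f(x)=-x$ on $\mathbf R_+$ shows.

The single-radius statement also gives Theorems 2 and 7 of [10] at once, without the auxiliary function constructed there for Theorem 7.

COROLLARY 2. *Let $\mathbf K$ and $f$ be as in Theorem 1, and let $r>0$. Suppose that for each $x\in\mathbf K$ with $\|x\|=r$ there is $y\in\mathbf K$ with $\|y\|<r$ and $\langle x-y,f(x)\rangle\ge0$. Then $f$ has no exceptional element of norm $r$, and $NCP(f,\mathbf K)$ has a solution in $\bar B_r$.*

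*Proof.* Let $x$ be an exceptional element of norm $r$, and put $u=f(x)+\mu x$. Every $y\in\mathbf K$ with $\|y\|<r$ satisfies
$$\langle x-y,f(x)\rangle=-\langle y,u\rangle-\mu\bigl(r^2-\langle x,y\rangle\bigr)\le-\mu r\,(r-\|y\|)<0,$$
contrary to the hypothesis. Theorem 1 now gives the solution. □

Condition $(\theta)$ of [10] is the hypothesis of Corollary 2 for all sufficiently large $r$. Theorem 7 of [10] assumes it for one $r$, leaving the requirement $y\in\mathbf K$ implicit.

## 4. Application to fixed point theory

Any proof of Theorem 1 also proves Brouwer's theorem, by the following standard kind of reduction.

PROPOSITION 3. *The last assertion of Theorem 1, for the single cone $\mathbf K=\mathbf R^n_+$, implies Brouwer's theorem in $\mathbf R^n$.*

*Proof.* Let $B$ be a closed ball, translated so that $B\subset\mathbf K$, and let $h:B\to B$ be continuous. Extend $h$ to $\mathbf R^n$ by composing it with the radial retraction onto $B$. Put $M=\sup\|h\|$ and $f(x)=x-h(x)$.

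An exceptional element $x$ of norm $r>M$ would satisfy
$$-\mu r^2=\langle x,f(x)\rangle\ge r^2-Mr>0,$$
which is impossible. Hence $NCP(f,\mathbf K)$ has a solution $x$. Since $h(x)\in\mathbf K$ and $f(x)\in\mathbf K^*$,
$$\|f(x)\|^2=\langle x,f(x)\rangle-\langle h(x),f(x)\rangle\le0 .$$
Thus $x=h(x)\in B$. □

## 5. A proof of Brouwer's theorem

We include this proof so that no topological result has to be taken on trust, and we claim no novelty for it. Continuing an integral identity from small values of a parameter is the idea of Milnor [15] and Rogers [18]; see also Krylov [12]. Weighted integrals of the Jacobian were used by Heinz [6] and Lax [13].

*Proof.* Suppose that a continuous map $h:\bar B_r\to\bar B_r$ has no fixed point. Extend it by $h(x)=h(rx/\|x\|)$ for $\|x\|>r$. The extension is bounded, uniformly continuous and without fixed points, so $\|x-h(x)\|\ge2\delta$ on $\mathbf R^n$ for some $\delta>0$. Convolution with a mollifier of small support gives a smooth map $g$ and a constant $L$ with
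$$\|g(x)\|\le r,\qquad\|Dg(x)\|\le L,\qquad\|x-g(x)\|\ge\delta\qquad(x\in\mathbf R^n).$$

For $k\ge1$ and $t\in\mathbf C$, put
$$J_k(t)=\int_{\mathbf R^n}\exp\Bigl(-k\sum_{i=1}^n\bigl(x_i-tg_i(x)\bigr)^2\Bigr)\det\bigl(I-tDg(x)\bigr)\,dx .$$
The integrand is entire in $t$. For $|t|\le R$ its modulus is at most $C\exp(-k\|x\|^2+2kRr\|x\|)$, with $C$ independent of $x$ and $t$. Hence $J_k$ is entire.

Let $t$ be real with $|t|L<1$. By the contraction principle, $x\mapsto x-tg(x)$ is a bijection of $\mathbf R^n$. Its Jacobian determinant is positive, because $I-sDg(x)$ is invertible for all $s$ between $0$ and $t$. The substitution $y=x-tg(x)$ therefore gives
$$J_k(t)=\int_{\mathbf R^n}e^{-k\|y\|^2}dy=(\pi/k)^{n/2}.$$

By the identity theorem, $J_k(1)$ has the same value. Since $|\det(I-Dg)|\le(1+L)^n$ and $\|x-g(x)\|\ge\delta$, we obtain
$$(\pi/k)^{n/2}\le(1+L)^n\,e^{-(k-1)\delta^2}\int_{\mathbf R^n}e^{-\|x-g(x)\|^2}dx .$$
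The last integral is finite and independent of $k$, so this inequality fails for large $k$. □

## References

1. Bianchi, M., Hadjisavvas, N. and Schaible, S. (2004), Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities, *J. Optim. Theory Appl.* 122: 1–17.
2. Brouwer, L.E.J. (1911), Über Abbildung von Mannigfaltigkeiten, *Math. Ann.* 71: 97–115.
3. Eaves, B.C. (1971), On the basic theorem of complementarity, *Math. Programming* 1: 68–75.
4. Evans, L.C. (2010), *Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence.
5. Hartman, P. and Stampacchia, G. (1966), On some non-linear elliptic differential-functional equations, *Acta Math.* 115: 271–310.
6. Heinz, E. (1959), An elementary analytic theory of the degree of mapping in $n$-dimensional space, *J. Math. Mech.* 8: 231–247.
7. Isac, G. (2001), Leray–Schauder type alternatives and the solvability of complementarity problems, *Topol. Methods Nonlinear Anal.* 18: 191–204.
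8. Isac, G. (2006), *Leray–Schauder Type Alternatives, Complementarity Problems and Variational Inequalities*, Springer, New York.
9. Isac, G., Bulavski, V. and Kalashnikov, V. (1997), Exceptional families, topological degree and complementarity problems, *J. Global Optim.* 10: 207–225.
10. Isac, G. and Carbone, A. (1999), Exceptional families of elements for continuous functions: some applications to complementarity theory, *J. Global Optim.* 15: 181–196.
11. Kalashnikov, V.V. (1995), *Complementarity Problem and the Generalized Oligopoly Model*, Habilitation Thesis, CEMI, Moscow (in Russian; cited after [10]).
12. Krylov, N.V. (2025), On a new proof of the key step in the proof of Brouwer's fixed point theorem, arXiv:2502.11311.
13. Lax, P.D. (1999), Change of variables in multiple integrals, *Amer. Math. Monthly* 106: 497–501.
14. Lions, J.-L. (1969), *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, Paris.
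15. Milnor, J. (1978), Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem, *Amer. Math. Monthly* 85: 521–524.
16. Moreau, J.-J. (1962), Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris* 255: 238–240.
17. Nguyen Nhat Huy and Doan Quang Tien (2026), Degree theory and its applications: zeros of continuous maps under a boundary sign condition, arXiv:2612.41146.
18. Rogers, C.A. (1980), A less strange version of Milnor's proof of Brouwer's fixed-point theorem, *Amer. Math. Monthly* 87: 525–527.
19. Smith, T.E. (1984), A solution condition for complementarity problems with application to spatial price equilibrium, *Appl. Math. Comput.* 15: 61–69.
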